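# Generating set search with partially refreshed simplex gradients for smooth linearly constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Gradient-informed generating set search (GIGS) orients its stencil using simplex gradients from earlier iterations. Its existing analysis gives first-order convergence, but shows no gain from this information. We present a deterministic variant for which a gain can be proved. It learns which gradient components vary slowly and measures these less often. We assume exact function values and an objective that is bounded below and has a Lipschitz gradient on a polyhedron. For steps of length at most one, the stationarity bound of GIGS then holds with constants independent of the dimension $n$ and of the constraints. Let $\Delta$ be the initial optimality gap, let the difference quotients of the gradient lie in an unknown centered ellipsoid whose semi-axes sum to $S$, and put $K=\sqrt{S\Delta}/\varepsilon$. For bound constraints, with a forcing constant between the Lipschitz constant and $S$, an $\varepsilon$-stationary point is found in $O(K^2\sqrt{\log K}+nK+n\log(1/\varepsilon))$ feasible evaluations as $\varepsilon\to0$. For fixed $S$, the dimension thus multiplies $\varepsilon^{-1}$ instead of $\varepsilon^{-2}$. For sufficiently large $n$, every deterministic feasible-point method needs order $nK$ evaluations.

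**Keywords** derivative-free optimization · generating set search · simplex gradients · effective dimension · worst-case complexity

## 1 Introduction

Simulation models often have many design variables, while their response depends strongly on only a few combinations of them. These combinations are rarely known beforehand. A derivative-free method that discovers them during the optimization should be able to save many evaluations.

We study this possibility for the problem

$$\min_{\mathbf x\in\Omega}f(\mathbf x),\qquad \Omega=\{\mathbf x\in\mathbb R^n\mid \mathbf A\mathbf x\le\mathbf b\},\tag{1}$$

with bound constraints as the principal case. Only values of $f$ are available, and only at points of $\Omega$. Progress is judged by the measure

$$\chi(\mathbf x)=\max\{-\nabla f(\mathbf x)^T\mathbf w\mid \mathbf x+\mathbf w\in\Omega,\ \|\mathbf w\|\le1\},\tag{2}$$

which is continuous and vanishes exactly at the Karush-Kuhn-Tucker (KKT) points. We call $\mathbf x$ *$\varepsilon$-stationary* if $\chi(\mathbf x)\le\varepsilon$.

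A standard approach to (1) is *generating set search* (GSS) [16, 17]. Dedoncker, Desmet and Naets [8] introduced *gradient-informed* GSS (GIGS), which aligns the stencil with the singular vectors of past simplex gradients. Their main theorem transfers the first-order guarantees of GSS to GIGS. Its proof works for any orientation of the stencil, so it cannot show a benefit from the adaptation. They suggest reducing the stencil dimension adaptively as a subject for further work.

Here we construct such a reduction and prove a stronger theorem for the resulting method, without further assumptions on $f$. The stationarity bound acquires explicit constants that do not involve $n$. The number of evaluations is governed by the trace $S$ of a matrix version of the Lipschitz constant $L$ of $\nabla f$, and the method does not need to know this matrix. One can always take $S=nL$, but $S$ may stay bounded as $n$ grows, even if $f$ varies in every direction. For bound constraints, with $S$, the initial gap and the parameters fixed, the cost is

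$$O\big(\varepsilon^{-2}\sqrt{\log(1/\varepsilon)}+n\,\varepsilon^{-1}\big).$$

We also show that no deterministic feasible-point method improves on the second term when $n$ is large.

The usual bounds multiply $\varepsilon^{-2}$ by a power of $n$. Deterministic direct search has the bound $O(n^2\varepsilon^{-2})$, without constraints [21, 10] and with bounds [13]. The order $O(n\varepsilon^{-2})$ is reached by random polling in the unconstrained case [12], and by finite-difference methods [11], also on convex sets [7].

Two lines of work on unconstrained problems come closest to ours. Cosson et al. [5] use $O(d\varepsilon^{-2}+dn)$ directional derivatives for functions that are exactly or nearly of rank $d$. Yue et al. [23] and the recent paper [20] bound the cost of methods with random directions through the trace norm of the Hessian. Their pointwise condition is weaker than our uniform one, and we do not supersede their results. To our knowledge, no trace-dependent bound of this kind was available for deterministic methods, or for problem (1) with feasible evaluations.

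Several ingredients have precedents. Simplex gradients guide pattern search in [6], and past gradients identify important subspaces in [4, 3]. Gradient estimates are updated a few components at a time in [14], and on nested time scales in [24]. Our determinant argument follows the analysis of greedy reduced bases [9].

Sections 2 and 3 recall GSS and simplex gradients. Section 4 describes the method and Section 5 states the results. The proofs occupy Sections 6 and 7, and Section 8 closes the paper.

## 2 Generating set search

A GSS method keeps a feasible iterate $\mathbf x_k$ and a step length parameter $\delta_k>0$. It moves to a trial point $\mathbf y$ only if

$$f(\mathbf x_k)-f(\mathbf y)\ge\rho(\delta_k).\tag{3}$$

The *forcing function* $\rho$ is continuous, nondecreasing, positive for $t>0$, and satisfies $\rho(t)/t\to0$ as $t\downarrow0$. Trial points are taken along mandatory *core* directions and optional *supplementary* ones. If none is accepted, the iteration is *unsuccessful* and $\delta_k$ is multiplied by $\theta\in(0,1)$. We never expand the step, in line with the default setting of [8].

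GIGS builds its core directions from an orthogonal matrix $\mathbf Q$. It keeps the columns of $[\mathbf Q,-\mathbf Q]$ that point strictly away from the nearby constraints, and adds generators for the boundary of the corresponding tangent cone. Steps are shortened where feasibility requires it. We call the evaluation of these points the *core poll for $\mathbf Q$*. Let $m\ge2n$ be a fixed upper bound on its size. For bound constraints we take $m=4n$.

**Theorem 1** ([8], Theorems 2–4, based on [17]). *Let $\nabla f$ be Lipschitz continuous on $\Omega$, and let $\{\mathbf x\in\Omega\mid f(\mathbf x)\le f(\mathbf x_0)\}$ be bounded. Then GIGS is an instance of GSS with sufficient decrease, $\liminf\delta_k=0$, and there are constants $C_1,C_2$ such that every unsuccessful iteration satisfies*

$$\chi(\mathbf x_k)\le C_1\delta_k+C_2\,\rho(\delta_k)/\delta_k.\tag{4}$$

A failed core poll cannot give (4) with constants independent of $n$. Let $\mathbf x_k$ be far from the boundary, and let $f$ be affine with slope $\gamma\in(0,\rho(\delta_k)/\delta_k)$ along each column of $\mathbf Q$. The poll fails, although $\chi(\mathbf x_k)=\sqrt n\,\gamma$.

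## 3 Simplex gradients

From now on $\nabla f$ is Lipschitz continuous on $\Omega$, with least constant $L$. We assume that a ball $\mathcal B(\mathbf c;r_0)\subset\Omega$ is known. If $\Omega$ has empty interior, we work in its affine hull.

To sample in arbitrary directions without leaving $\Omega$, we shift the simplex slightly inward. For $\mathbf x\in\Omega$ and the current step length $\delta$, put

$$\eta=\frac{\delta}{2n^{3/2}},\qquad t=\min\Big\{1,\frac{\eta}{\|\mathbf c-\mathbf x\|+r_0}\Big\},\qquad \mathbf a=\mathbf x+t(\mathbf c-\mathbf x),\qquad h=tr_0 .$$

For a matrix $\mathbf Q$ with orthonormal columns $\mathbf q$, define the *partial simplex gradient*

$$\nabla_sf(\mathbf x;\mathbf Q)=\sum_{\mathbf q}\frac{f(\mathbf a+h\mathbf q)-f(\mathbf a)}{h}\,\mathbf q.\tag{5}$$

It costs one evaluation per column and one at $\mathbf a$, and it is additive over blocks of columns.

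**Lemma 1.** *All points used in (5) are feasible. If $\mathbf Q$ is square, then $\|\nabla_sf(\mathbf x;\mathbf Q)-\nabla f(\mathbf x)\|\le L\delta/(2n)$.*

*Proof.* The ball $\mathcal B(\mathbf a;h)=(1-t)\mathbf x+t\mathcal B(\mathbf c;r_0)$ lies in $\Omega$ and within distance $\eta$ of $\mathbf x$. By the mean value theorem, each quotient in (5) differs from $\mathbf q^T\nabla f(\mathbf x)$ by at most $L\eta$. The total error is at most $\sqrt nL\eta$. $\square$

How long a measured component remains useful depends on its direction. We call a symmetric positive semidefinite matrix $\mathbf B$ a *Lipschitz matrix* for $f$ if

$$|\mathbf v^T(\nabla f(\mathbf x)-\nabla f(\mathbf y))|\le\|\mathbf B\mathbf v\|\,\|\mathbf x-\mathbf y\|\qquad\text{for all }\mathbf v\in\mathbb R^n,\ \mathbf x,\mathbf y\in\Omega.\tag{6}$$

Equivalently, the difference quotients of $\nabla f$ lie in the image of the unit ball under $\mathbf B$. We write $S=\operatorname{tr}\mathbf B$, so that $L\le\|\mathbf B\|\le S$. The ratio $S/L$ plays the role of an effective dimension. Three examples are:

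- The matrix $L\mathbf I$ is always a Lipschitz matrix.
- For a quadratic with Hessian $\mathbf H$, one can take $\mathbf B=(\mathbf H^2)^{1/2}$.
- If $f(\mathbf x)=\varphi(\mathbf P\mathbf x)$ and $\nabla\varphi$ is $1$-Lipschitz, one can take $\mathbf B=\|\mathbf P\|(\mathbf P^T\mathbf P)^{1/2}$. If the singular values of $\mathbf P$ are $1,2^{-2},\dots,n^{-2}$, then $S<2$ for every $n$, although $\mathbf P$ has full rank.

## 4 Adaptive GSS using partially refreshed simplex gradients

### 4.1 Basic approach

Let $J=\lceil\log_2n\rceil$. The method keeps lists $\mathcal G_0,\dots,\mathcal G_{J-1}$ of vectors, called *samples*. They define the subspaces

$$V_{-1}=\{\mathbf 0\},\qquad V_j=\operatorname{span}(\mathcal G_0,\dots,\mathcal G_j)\quad(0\le j<J),\qquad V_J=\mathbb R^n .$$

The columns of the *block* $\mathbf Q_j$ form an orthonormal basis of $V_j\cap V_{j-1}^\perp$, and a block may be empty. The orthogonal matrix $\mathbf Q=[\mathbf Q_0,\dots,\mathbf Q_J]$ takes the place of the singular vectors used in GIGS.

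The gradient component in block $j$ is measured once every $2^j$ steps. The sum of the latest components determines one supplementary trial point. If that point is rejected, a complete simplex gradient shows whether outdated components are to blame. If they are, a difference of two simplex gradients becomes a new sample, and its direction is measured more often afterwards.

### 4.2 Generic implementation

A counter $i$ records the number of consecutive accepted supplementary steps. Unless a step says otherwise, $\mathbf x_{k+1}=\mathbf x_k$ and $\delta_{k+1}=\delta_k$.

**Algorithm 1** GIGS with partial refreshes

**Initialization.** Choose $\mathbf x_0\in\Omega$, $\delta_0>0$, $\delta_{\rm tol}\ge0$, $\theta\in(0,1)$, $\tau>0$ and $\rho$. Start with empty lists and $i=0$. For $k=0,1,2,\dots$:

- **Step 1: Refresh.** For each $j\in\{0,\dots,J\}$ such that $2^j$ divides $i$, set $\mathbf g^{(j)}=\nabla_sf(\mathbf x_k;\mathbf Q_j)$. For $i=0$ this refreshes every block. Put $\mathbf g=\sum_j\mathbf g^{(j)}$.
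- **Step 2: Try the supplementary step.** Let $\mathbf w$ minimize $\mathbf g^T\mathbf w$ subject to $\mathbf x_k+\mathbf w\in\Omega$ and $\|\mathbf w\|\le\delta_k$. If $\mathbf x_k+\mathbf w$ satisfies (3), take it as $\mathbf x_{k+1}$, increase $i$ by one, and end the iteration.
- **Step 3: Check the estimate.** Compute $\hat{\mathbf g}^{(j)}=\nabla_sf(\mathbf x_k;\mathbf Q_j)$ for all $j$, and their sum $\hat{\mathbf g}$. If $\|\hat{\mathbf g}-\mathbf g\|>\tau\delta_k$, call **[learn]**, set $i=0$, and end the iteration.
- **Step 4: Poll the core directions.** Set $i=0$ and perform the core poll for $\mathbf Q$. If a point lowers $f$ by at least $m\rho(\delta_k)$, take it as $\mathbf x_{k+1}$. Otherwise the iteration is unsuccessful: set $\delta_{k+1}=\theta\delta_k$, and stop if $\delta_{k+1}<\delta_{\rm tol}$.

Block $j$ was last refreshed at $\mathbf x_{k-s_j}$, where $s_j=i\bmod2^j$ is its *age*. A block of positive age has *level* $\lfloor\log_2s_j\rfloor$. Since $s_j$ consists of the lowest $j$ binary digits of $i$, all blocks of level $l$ have the same age $i\bmod 2^{l+1}$, and they all have $j>l$.

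**Algorithm 2** The procedure **[learn]**

1. Let $\mathcal A$ be the set of levels that occur. For $l\in\mathcal A$, put
$$E_l=\sum_{j\text{ of level }l}\|\hat{\mathbf g}^{(j)}-\mathbf g^{(j)}\|^2,\qquad \pi_l=\frac1{2|\mathcal A|}+\frac{|\mathcal G_l|+1}{2\sum_{l'\in\mathcal A}(|\mathcal G_{l'}|+1)} .$$
2. Choose $l\in\mathcal A$ with $E_l>\pi_l\tau^2\delta_k^2$, and let $s=i\bmod2^{l+1}$.
3. Append $\mathbf y=\big(\hat{\mathbf g}-\nabla_sf(\mathbf x_{k-s};\mathbf Q)\big)/(s\delta_k)$ to $\mathcal G_l$. Then recompute the blocks.

The choice in the second line is possible. Blocks of age zero have $\hat{\mathbf g}^{(j)}=\mathbf g^{(j)}$, so $\sum_lE_l=\|\hat{\mathbf g}-\mathbf g\|^2>\tau^2\delta_k^2$, while $\sum_l\pi_l=1$. For the same reason, **[learn]** is never called when $i=0$.

Iterations that call **[learn]** change neither $\mathbf x_k$ nor $\delta_k$. Apart from these, Algorithm 1 is a GSS with the core directions of GIGS and a forcing function that switches between $\rho$ and $m\rho$. The larger threshold makes a successful core poll pay for its evaluations.

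## 5 Convergence analysis

We now state the main result, which is proved in Section 6. Write $\Delta=f(\mathbf x_0)-\inf_\Omega f$.

**Theorem 2.** *Let $f$ be bounded below on $\Omega$ with a Lipschitz continuous gradient, and let $S$ be the trace of any Lipschitz matrix for $f$. Run Algorithm 1 with exact function values and $\delta_{\rm tol}=0$.*

*(a) We have $\delta_k\to0$, and every unsuccessful iteration satisfies*

$$\chi(\mathbf x_k)\le\max\{1,\delta_k\}\Big[\big(2\tau+\tfrac32L\big)\delta_k+\frac{\rho(\delta_k)}{\delta_k}\Big].\tag{7}$$

*(b) Let $\rho(t)=\tau t^2$ and $0<\varepsilon\le3(L+\tau)\min\{1,\delta_0\}$. Put*

$$K=\Big(1+\frac L\tau\Big)\frac{\sqrt{(S+\tau)\Delta}}{\varepsilon},\qquad M=2+\log_{1/\theta}\frac{3(L+\tau)\delta_0}{\varepsilon}.$$

*Then an unsuccessful iteration with $\chi(\mathbf x_k)\le\varepsilon$ is completed within*

$$O\Big(K^2\sqrt{\log(2+\min\{n,K\})}+nK+mM\Big)\tag{8}$$

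*evaluations, all in $\Omega$. The same number is also bounded by*

$$O\Big(\frac{n(L+\tau)^2\Delta}{\tau\varepsilon^2}+mM\Big).\tag{9}$$

*The hidden constants depend only on $\theta$.*

The hypotheses of Theorem 1 imply those of Theorem 2. By (7), every accumulation point of the unsuccessful iterates is a KKT point. Once $\delta_k\le1$, inequality (4) holds with $C_1=2\tau+3L/2$ and $C_2=1$.

By (9), the method retains the order $n\varepsilon^{-2}$ of finite-difference methods on problems with no structure. If $L\le\tau\le S$, then $K$ lies between $\sqrt{S\Delta}/\varepsilon$ and $3\sqrt{S\Delta}/\varepsilon$, which gives the bound in the abstract. For example, take bound constraints, fixed $S$ and $\Delta$, and $n\approx\varepsilon^{-1}$. Up to the logarithm, (8) is of order $\varepsilon^{-2}$. The bounds $n\varepsilon^{-2}$ and $n^2\varepsilon^{-2}$ are of order $\varepsilon^{-3}$ and $\varepsilon^{-4}$.

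The term $nK$ is the price of learning the stencil. The next theorem, proved in Section 7, shows that it cannot be avoided. We count the output of a method among its evaluation points.

**Theorem 3.** *Let $S,\Delta,\varepsilon>0$ satisfy $p=\lfloor\sqrt{S\Delta}/(342\varepsilon)\rfloor\ge1$. There is an $n_0=O\big((p^2+S/\Delta)\log(2p)\big)$ such that, for each $n\ge n_0$, some box $\Omega\subset\mathbb R^n$ centered at $\mathbf x_0=\mathbf 0$ has the following property. For every deterministic method that uses only function values in $\Omega$, there is a smooth $f$ with $f(\mathbf 0)-\inf f\le\Delta$ and a Lipschitz matrix of trace at most $S$, for which $\chi>\varepsilon$ at each of the first $p\lfloor n/64\rfloor$ evaluation points.*

Suppose also that $\varepsilon\le S$, and choose $\tau=S$, $\theta=1/2$ and $\delta_0=\varepsilon/(3S)$. Then $M\le3$, and for $n\ge\max\{n_0,p^2\}$ the bound (8) is $O(np)$. In this range, the worst-case complexity of deterministic feasible-point methods on boxes is therefore

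$$\Theta\big(n\sqrt{S\Delta}/\varepsilon\big),$$

and Algorithm 1 attains it.

## 6 Proof of Theorem 2

Part (a) follows from the test in Step 3. The substance of part (b) is to bound the lengths of the lists, which we do in the second subsection. The external results used here and in Section 7 are stated in Appendix A.

### 6.1 Stationarity at unsuccessful iterations

While $\delta_k$ keeps a given value, only finitely many steps can be accepted, because $f$ is bounded below. Each call of **[learn]** directly follows an accepted step. Hence there are infinitely many unsuccessful iterations, and $\delta_k\to0$.

Consider one of them, and drop the index $k$. Step 3 and Lemma 1 give

$$\|\mathbf g-\nabla f(\mathbf x)\|\le\omega:=(\tau+L/2)\delta .$$

Let $\mathbf u$ attain the maximum in (2). The vector $\bar{\mathbf u}=\min\{1,\delta\}\mathbf u$ is admissible in Step 2, so

$$\nabla f(\mathbf x)^T\mathbf w\le\mathbf g^T\mathbf w+\omega\delta\le\mathbf g^T\bar{\mathbf u}+\omega\delta\le-\min\{1,\delta\}\chi(\mathbf x)+2\omega\delta .$$

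The step $\mathbf w$ was rejected, and therefore

$$-\rho(\delta)<f(\mathbf x+\mathbf w)-f(\mathbf x)\le\nabla f(\mathbf x)^T\mathbf w+L\delta^2/2 .$$

Together these give $\min\{1,\delta\}\chi(\mathbf x)\le(2\tau+3L/2)\delta^2+\rho(\delta)$, which is (7).

### 6.2 Bounds on the number of samples

Fix an unsuccessful iteration, and consider the history up to and including it. Let $T$ be the number of accepted supplementary steps. Let $N_l$ be the final length of $\mathcal G_l$, and put

$$N=\sum_lN_l,\qquad \Lambda=\min\{J,\log_2(T+1)\},\qquad r=S/\tau .$$

The history splits into *runs*. A run starts with $i=0$ and ends with the next rejection in Step 2. The blocks and the step length change only at the end of a run.

If $S=0$, then $f$ is affine, the simplex gradients are exact, and $N=0$. Lemma 4 below is then trivial, so we assume $S>0$. Define

$$\zeta=S/n,\qquad\tilde{\mathbf B}=2(\mathbf B+\zeta\mathbf I),\qquad\text{so that }\operatorname{tr}\tilde{\mathbf B}=4S .$$

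**Lemma 2.** *In every call of **[learn]**, $|\mathcal A|\le\Lambda$ and $\|\tilde{\mathbf B}^{-1}\mathbf y\|\le1$. The distance from $\mathbf y$ to the span of the earlier samples in $\mathcal G_l$ exceeds $\tau2^{-l-1}\sqrt{\pi_l}$. Moreover,*

$$\sum_l2^lN_l\le T.\tag{10}$$

*Proof.* Each $l\in\mathcal A$ is less than $J$ and is the position of a nonzero binary digit of $i\le T$. Hence $|\mathcal A|\le\Lambda$.

We have $\|\mathbf x_k-\mathbf x_{k-s}\|\le s\delta_k$. By (6) and Lemma 1, every $\mathbf v$ satisfies

$$|\mathbf v^T\mathbf y|\le\|\mathbf B\mathbf v\|+(L/n)\|\mathbf v\|\le\|\mathbf B\mathbf v\|+\zeta\|\mathbf v\|\le\|\tilde{\mathbf B}\mathbf v\| .$$

Taking $\mathbf v=\tilde{\mathbf B}^{-2}\mathbf y$ gives $\|\tilde{\mathbf B}^{-1}\mathbf y\|\le1$.

A block $j$ of level $l$ was last refreshed at $\mathbf x_{k-s}$, within the current run. The component of $\mathbf y$ in that block is therefore exactly $(\hat{\mathbf g}^{(j)}-\mathbf g^{(j)})/(s\delta_k)$. These blocks have $j>l$, so they are orthogonal to $V_l$, which contains the earlier samples of $\mathcal G_l$. The distance in question is thus at least $\sqrt{E_l}/(s\delta_k)$. This exceeds $\tau2^{-l-1}\sqrt{\pi_l}$ because $s<2^{l+1}$.

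Finally, a sample added to $\mathcal G_l$ ends a run with $i\ge s\ge2^l$ accepted supplementary steps. Different samples end different runs, which proves (10). $\square$

Let $\beta_1\ge\dots\ge\beta_n>0$ be the eigenvalues of $\tilde{\mathbf B}$, and write $\bar\beta_t=(\beta_1\cdots\beta_t)^{1/t}$.

**Lemma 3.** *Let $\mathbf y_1,\dots,\mathbf y_t$ satisfy $\|\tilde{\mathbf B}^{-1}\mathbf y_\nu\|\le1$. Suppose that each $\mathbf y_\nu$ has distance $d_\nu>0$ from the span of its predecessors. Then $t\le n$ and $(d_1\cdots d_t)^{1/t}\le\bar\beta_t$.*

*Proof.* The vectors are independent, so $t\le n$. Collect them in a matrix $\mathbf Y$, and take a thin QR factorization $\tilde{\mathbf B}^{-1}\mathbf Y=\mathbf O\mathbf R$. The diagonal entries of $\mathbf R$ have modulus at most one. By Cauchy's interlacing theorem,

$$(d_1\cdots d_t)^2=\det(\mathbf Y^T\mathbf Y)=\det(\mathbf R)^2\det(\mathbf O^T\tilde{\mathbf B}^2\mathbf O)\le(\beta_1\cdots\beta_t)^2 .\qquad\square$$

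The two terms in the weights $\pi_l$ now yield two estimates. The first controls the cost of refreshing, and the second the cost of learning.

**Lemma 4.** *We have*

$$\sum_l2^{-l}N_l\le62\,r\sqrt\Lambda\qquad\text{and}\qquad N\le\max\{\Lambda,\,28\sqrt{rT}\}.$$

*Proof.* We may assume $N\ge1$, so that $\Lambda\ge1$. Put $\lambda_l=\tau2^{-l-1}/\sqrt{2\Lambda}$. Since $\pi_l\ge1/(2\Lambda)$, Lemmas 2 and 3 give $\lambda_l\le\bar\beta_t$ whenever $1\le t\le N_l$. The numbers $\lambda_l$ form a geometric sequence of ratio $1/2$. With Carleman's inequality (Proposition 1),

$$\sum_lN_l\lambda_l=\sum_{t=1}^n\ \sum_{l:\,N_l\ge t}\lambda_l\le2\sum_{t=1}^n\bar\beta_t\le2e\operatorname{tr}\tilde{\mathbf B}=8eS .$$

The first estimate follows because $16\sqrt2\,e<62$.

For the second, suppose that $N>\Lambda$. When the $\nu$-th sample of $\mathcal G_l$ was added, its weight satisfied

$$\pi_l\ge\frac{\nu}{2(N+\Lambda)}\ge\frac{\nu}{4N}.$$

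Apply Lemma 3 to a whole nonempty list. Using $(t!)^{1/t}\ge t/e$ and the inequality of arithmetic and geometric means, we obtain

$$\tau2^{-l-1}\sqrt{\frac{N_l}{4eN}}\le\bar\beta_{N_l}\le\frac{4S}{N_l}.$$

Since $256e<696$, this gives $N_l^3\le696\,r^24^lN$.

By (10), the lists with $2^l>2T/N$ contain at most $N/2$ samples in total. Summing over the other lists gives

$$\frac N2\le(696\,r^2N)^{1/3}\sum_{l:\,2^l\le2T/N}4^{l/3}\le3\,(696\,r^2N)^{1/3}\Big(\frac{2T}N\Big)^{2/3}.$$

Cubing yields $N^4\le601344\,r^2T^2\le28^4r^2T^2$. $\square$

### 6.3 The number of evaluations

Let $n_j$ be the number of columns of $\mathbf Q_j$ in some run. Then $n_j\le N_j$ for $j<J$, and $n_J\le n\le2^J$. By Lemma 4,

$$\sum_{j=0}^J2^{-j}n_j\le D:=\min\{n,\ 1+62\,r\sqrt\Lambda\}.$$

Suppose that the run contains $t$ accepted supplementary steps. Its first refresh costs $n+1$ evaluations. Block $j$ is refreshed $\lfloor t/2^j\rfloor$ more times, so the other refreshes cost at most $(1+D)t$. Step 2 uses $t+1$ evaluations, and the check in Step 3 at most $n+1$. The run ends either with **[learn]**, at a cost of at most $n+1$, or with a core poll, at a cost of at most $m$.

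Let $T_c$ and $T_u$ count the successful and the unsuccessful core polls. Since $2n+3+m\le4m$, the total number of evaluations is at most

$$1+(2+D)T+(3n+4)N+4m(T_c+T_u).\tag{11}$$

The iterations are counted in the standard way [21, 18]. Let $\rho(t)=\tau t^2$ and $\delta_\varepsilon=\varepsilon/(3(L+\tau))$, so that $\delta_\varepsilon\le\min\{1,\delta_0\}$. End the history at the first unsuccessful iteration with $\delta_k\le\delta_\varepsilon$. By (7), its iterate is $\varepsilon$-stationary.

We have $T_u\le M$, and every step length parameter used so far is at least $\theta\delta_\varepsilon$. Adding up the decreases in $f$ gives

$$T+mT_c\le\bar T:=\frac{9(L+\tau)^2\Delta}{\theta^2\tau\varepsilon^2},\qquad\text{where}\quad(1+r)\bar T=\frac{9K^2}{\theta^2}.$$

Consequently, $\Lambda$ is both $O(\log(2+\min\{n,K\}))$ and $O(K)$. Lemma 4 then gives $N=O(K)$, and (11) becomes (8). Using $D\le n$ and $N\le T$ instead gives (9). This proves Theorem 2. $\square$

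*Remark.* For exactly low rank, a smaller sampling radius reduces the learning cost further. Let $\operatorname{rank}\mathbf B=d\ge1$ and $\|\mathbf B\|\le\tau$, and use $\eta=\delta/(3n)^4$. The proofs above then hold with $\zeta=\|\mathbf B\|/(40n^3)$. If $2d\le n$, then

$$\bar\beta_{2d}\le2\sqrt{(\|\mathbf B\|+\zeta)\zeta}<\tau/(3n^{3/2}),$$

whereas every distance in Lemma 2 exceeds $\tau2^{-J}/\sqrt{2J}>\tau/(3n^{3/2})$. Lemma 3 gives $N_l<2d$, which is also true if $2d>n$. By (10), at most $\Lambda+1$ lists are nonempty. The term $nK$ in (8) can thus be replaced by $nd\log(2+\min\{n,K\})$. Up to logarithms, this extends the order obtained in [5] to bound constraints.

## 7 Proof of Theorem 3

We hide the chain function of Carmon et al. [2] in an unknown subspace. As in the convex lower bound of Wu et al. [22], each hidden direction is orthogonal to one batch of evaluation points and nearly orthogonal to the earlier ones. To deal with the box, we also keep the entries of these directions small.

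Let $F:\mathbb R^p\to\mathbb R$ be the function of Proposition 2. Two further properties can be read off from its formula. First, since $\Psi$ vanishes on $(-\infty,1/2]$,

$$F(\mathbf z)=F(z_1,\dots,z_{i-1},0,\dots,0)\quad\text{if }z_i=0\text{ and }|z_l|\le\tfrac12\text{ for all }l>i.\tag{12}$$

Second, the functions $\Psi(t)$, $\Phi(t)$, $t\Psi'(t)$ and $t\Phi'(t)$ are bounded. Hence there is an absolute constant $C_0$ with

$$|\mathbf z^T\nabla F(\mathbf z)|\le C_0p\qquad\text{for all }\mathbf z.\tag{13}$$

Set

$$\alpha=8\varepsilon,\qquad\sigma=\frac{\Delta}{12p\alpha},\qquad R=\max\{1,4C_0\sigma p\},\qquad\Omega=\Big[-\frac R{\sqrt n},\frac R{\sqrt n}\Big]^n,$$

and $n_0=\max\{64p,\ 256(R/\sigma)^2\ln p\}$. Since $1/\sigma\le\sqrt{S/\Delta}$, this $n_0$ has the stated order.

*The function class.* For a matrix $\mathbf U=[\mathbf u_1,\dots,\mathbf u_p]$ with orthonormal columns, let

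$$f(\mathbf x)=\alpha\sigma F(\mathbf U^T\mathbf x/\sigma).$$

By Proposition 2, $f(\mathbf 0)-\inf f\le\Delta$, and $(152\alpha/\sigma)\mathbf U\mathbf U^T$ is a Lipschitz matrix for $f$. Its trace is $116736\,p^2\varepsilon^2/\Delta\le S$.

*The choice of $\mathbf U$.* Split the evaluations into $p$ batches of $\lfloor n/64\rfloor$ points. During batch $i$, the vectors $\mathbf u_1,\dots,\mathbf u_{i-1}$ are already fixed, and a request at $\mathbf x$ receives the value

$$\alpha\sigma F(\mathbf u_1^T\mathbf x/\sigma,\dots,\mathbf u_{i-1}^T\mathbf x/\sigma,0,\dots,0).$$

After the batch, apply Proposition 3. Give threshold $0$ to $\mathbf u_1,\dots,\mathbf u_{i-1}$ and to the points of batch $i$. Give threshold $4\sqrt{\ln p}$ to the points of earlier batches. The sum in the proposition is at most $p+n/64+n/64\le n/16$.

The resulting vector lies in $[-1,1]^n$ and has norm at least $\sqrt n/2$. Let $\mathbf u_i$ be its normalization. It is orthogonal to its predecessors and to batch $i$, and $\|\mathbf u_i\|_\infty\le2/\sqrt n$. Each earlier point has $\|\mathbf x\|\le R$, so

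$$|\mathbf u_i^T\mathbf x|\le8R\sqrt{(\ln p)/n}\le\sigma/2 .$$

By (12), all the answers agree with the final function $f$. The method is deterministic, so it evaluates exactly these points when applied to $f$.

*Nonstationarity.* Let $\mathbf x$ be one of these points, and put $\mathbf z=\mathbf U^T\mathbf x/\sigma$. Then $|z_p|\le1/2$, so $|\partial_jF(\mathbf z)|>1$ for some $j$ by Proposition 2. Take

$$\mathbf w=-\frac{\mathbf x}{2R}-\frac14\operatorname{sign}(\partial_jF(\mathbf z))\,\mathbf u_j .$$

We have $\|\mathbf w\|\le3/4$ and

$$\|\mathbf x+\mathbf w\|_\infty\le\Big(1-\frac1{2R}\Big)\frac R{\sqrt n}+\frac1{2\sqrt n}=\frac R{\sqrt n}.$$

Thus $\mathbf w$ is admissible in (2). Since $\nabla f(\mathbf x)=\alpha\mathbf U\nabla F(\mathbf z)$, inequality (13) gives

$$\chi(\mathbf x)\ge-\nabla f(\mathbf x)^T\mathbf w>\frac\alpha4-\frac{\alpha\sigma C_0p}{2R}\ge\frac\alpha8=\varepsilon .\qquad\square$$

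## 8 Conclusion

Simplex gradients collected at rejected steps can provably lower the cost of a generating set search. For smooth linearly constrained problems, the proposed variant of GIGS satisfies a stationarity bound with constants independent of the dimension. Its evaluation count adapts to the trace of an unknown Lipschitz matrix. For boxes of sufficiently high dimension and suitable parameters, this count is optimal among deterministic feasible-point methods.

The results concern the modified method, with exact function values and no step expansion. We do not claim them for the original variants of GIGS, and we have not tested the method numerically. We have also not shown that the first term of (8) is optimal. Whether its logarithm can be removed, and how much noise the learning step tolerates, remain open.

## A External results

**Proposition 1** (Carleman's inequality; [15], Theorem 334). *For $\beta_1,\dots,\beta_n\ge0$,*

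$$\sum_{t=1}^n(\beta_1\cdots\beta_t)^{1/t}\le e\sum_{t=1}^n\beta_t .$$

**Proposition 2** ([2], with the constants of [1], Lemma 2). *Let $\Psi(t)=0$ for $t\le1/2$ and $\Psi(t)=\exp(1-(2t-1)^{-2})$ otherwise. Let $\Phi(t)=\sqrt e\int_{-\infty}^te^{-u^2/2}\,du$. The smooth function*

$$F(\mathbf z)=-\Psi(1)\Phi(z_1)+\sum_{i=2}^p\big[\Psi(-z_{i-1})\Phi(-z_i)-\Psi(z_{i-1})\Phi(z_i)\big]$$

*satisfies $F(\mathbf 0)-\inf F\le12p$, and $\nabla F$ is $152$-Lipschitz. If $|z_p|<1$, then $|\partial_jF(\mathbf z)|>1$ for some $j$.*

**Proposition 3** (partial coloring lemma [19]). *Let $\mathbf v_1,\dots,\mathbf v_q\in\mathbb R^n$, and let the thresholds $c_1,\dots,c_q\ge0$ satisfy $\sum_j\exp(-c_j^2/16)\le n/16$. Then some $\mathbf u\in[-1,1]^n$ has $|\mathbf u^T\mathbf v_j|\le c_j\|\mathbf v_j\|$ for all $j$, and at least $n/2$ entries of modulus at least $3/4$.*

## References

1. Arjevani, Y., Carmon, Y., Duchi, J.C., Foster, D.J., Srebro, N., Woodworth, B.: Lower bounds for non-convex stochastic optimization. *Mathematical Programming* **199**, 165–214 (2023)
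2. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. *Mathematical Programming* **184**, 71–120 (2020)
3. Choromanski, K., Pacchiano, A., Parker-Holder, J., Tang, Y., Sindhwani, V.: From complexity to simplicity: Adaptive ES-active subspaces for blackbox optimization. In: *Advances in Neural Information Processing Systems* 32 (2019)
4. Constantine, P.G.: *Active Subspaces*. SIAM, Philadelphia (2015)
5. Cosson, R., Jadbabaie, A., Makur, A., Reisizadeh, A., Shah, D.: Gradient descent for low-rank functions. arXiv:2206.08257 (2022)
6. Custódio, A.L., Vicente, L.N.: Using sampling and simplex derivatives in pattern search methods. *SIAM Journal on Optimization* **18**(2), 537–555 (2007)
7. Davar, D., Grapiglia, G.N.: A finite-difference trust-region method for convexly constrained smooth optimization. Preprint (2025)
8. Dedoncker, S., Desmet, W., Naets, F.: Generating set search using simplex gradients for bound-constrained black-box optimization. *Computational and Applied Mathematics* **40** (2021)
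9. DeVore, R., Petrova, G., Wojtaszczyk, P.: Greedy algorithms for reduced bases in Banach spaces. *Constructive Approximation* **37**, 455–466 (2013)
10. Dodangeh, M., Vicente, L.N., Zhang, Z.: On the optimal order of worst case complexity of direct search. *Optimization Letters* **10**, 699–708 (2016)
11. Grapiglia, G.N.: Quadratic regularization methods with finite-difference gradient approximations. *Computational Optimization and Applications* **85**, 683–703 (2023)
12. Gratton, S., Royer, C.W., Vicente, L.N., Zhang, Z.: Direct search based on probabilistic descent. *SIAM Journal on Optimization* **25**(3), 1515–1541 (2015)
13. Gratton, S., Royer, C.W., Vicente, L.N., Zhang, Z.: Direct search based on probabilistic feasible descent for bound and linearly constrained problems. *Computational Optimization and Applications* **72**, 525–559 (2019)
14. Hanzely, F., Mishchenko, K., Richtárik, P.: SEGA: Variance reduction via gradient sketching. In: *Advances in Neural Information Processing Systems* 31 (2018)
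15. Hardy, G.H., Littlewood, J.E., Pólya, G.: *Inequalities*, 2nd edn. Cambridge University Press (1952)
16. Kolda, T.G., Lewis, R.M., Torczon, V.: Optimization by direct search: New perspectives on some classical and modern methods. *SIAM Review* **45**(3), 385–482 (2003)
17. Kolda, T.G., Lewis, R.M., Torczon, V.: Stationarity results for generating set search for linearly constrained optimization. *SIAM Journal on Optimization* **17**(4), 943–968 (2006)
18. Konečný, J., Richtárik, P.: Simple complexity analysis of simplified direct search. arXiv:1410.0390 (2014)
19. Lovett, S., Meka, R.: Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing* **44**(5), 1573–1582 (2015)
20. Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions. arXiv:2612.06907 (2026)
21. Vicente, L.N.: Worst case complexity of direct search. *EURO Journal on Computational Optimization* **1**, 143–153 (2013)
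22. Wu, W., Zhang, H., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H., Lin, Z.: Near-optimal deterministic exact-value complexity for smooth convex optimization. arXiv:2609.18230 (2026)
23. Yue, P., Yang, L., Fang, C., Lin, Z.: Zeroth-order optimization with weak dimension dependency. In: *Proceedings of the 36th Conference on Learning Theory* (2023)
24. Zhou, D., Xu, P., Gu, Q.: Stochastic nested variance reduction for nonconvex optimization. *Journal of Machine Learning Research* **21** (2020)
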